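# On the blind deconvolution of high dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian white source is observed over $N$ samples through $M$ unknown random filters with $L$ taps, in spatially uncorrelated colored noise, at a Signal to Noise Ratio (SNR) of order $1/M$ per sensor. We work in the regime $M\asymp N^\alpha$, $L\asymp N/M$. Under a suitable SNR condition, the Spectral Coherence Matrix (SCM) detects the source and estimates each of its frequency bands up to a phase. We determine when the waveform itself can be recovered. The best achievable correlation has exact order $\min\{1,\ell/L\}$, where $\ell$ depends on $M$ and on the regularity of the power delay profile. For smooth profiles, recovery is possible if and only if $\alpha\ge 1/2$. For profiles rising like $k^\beta$ with $\beta<1/2$, the critical exponent is $2\beta/(1+2\beta)$. Below it, every estimator fails, even up to a delay. Above it, a polynomial time estimator performs as well as if the phases of all bands were known.

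**Keywords:** Blind deconvolution, Spectral analysis, High Dimensional Statistics, Random Matrix Theory, Phase synchronization

## 1. Introduction

Recovering an unknown source from its convolutions with unknown filters is a basic problem in array processing, digital communications and passive imaging. In econometrics, it corresponds to estimating the common shocks of a dynamic factor model, usually under the assumption that the signal eigenvalues diverge [3].

For large arrays, the natural SNR per sensor is of order $1/M$. Rosuel, Vallet, Loubaton and Mestre [1, 2] studied this regime with $M\asymp N^\alpha$ and a smoothing span $B$ such that $M/B\to c$. They proved that the SCM behaves at each frequency like a narrowband spiked model, and deduced that the signal is detected for every $\alpha\in(0,1)$ once its SNR after matched filtering exceeds $\sqrt c$.

We ask whether this reduction to narrowband models also yields the source. Each of the $N/B$ bands is only determined up to a phase, and the waveform requires all these phases to be matched. We consider filters of length $L\asymp N/B$, longer than those allowed in [1]. This is the case in which the span cannot be taken of larger order than $M$.

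Classical blind identification methods [4, 5] are consistent for fixed $M$ and $L$ when the filters have no common zero. Finite sample guarantees were obtained in [6, 7] for filters in known low-dimensional subspaces, with white noise and logarithmic losses. These results are sufficient conditions. To our knowledge, no matching necessary and sufficient condition was available at low SNR.

We show that recovery has a threshold of its own, which bears on $\alpha$. The optimal correlation $q_N$ defined in (6) satisfies
$$q_N\asymp\min\{1,\ell/L\},$$
with $\ell$ given in (5). For instance, under the SNR and bandwidth conditions of Theorem 4, the source can be recovered for every $\alpha$ if the tap powers are uniform, but only for $\alpha\ge1/2$ if they form a triangle. In both cases the signal is detectable and every band can be estimated.

The impossibility proof adapts the complex rotation of McBryan and Spencer [8], used for long range interactions in [9], to a Gaussian likelihood ratio. The link between synchronization and spin systems is developed in [10, 11], and [10] also contains a multiscale algorithm. In those works, independent noisy phase differences are given. Here they must be constructed from the data, and they are dependent. Summing phase differences between neighbouring frequencies goes back to [12, 13], and the length $\ell$ is analogous to the localization length of power-law band matrices [14]. Our main new tool for the positive result is a statistic whose conditional mean is of rank one across bands, up to a negligible truncation error. Errors made within the bands therefore do not accumulate.

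*General notations.* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\sigma_1\ge\sigma_2\ge\dots$ are singular values, and $\mathcal N$ is the circular complex Gaussian law. For a frequency or an angle, $|\cdot|$ is the distance to $\mathbb Z$ or to $2\pi\mathbb Z$. Constants $C$ do not depend on $N$, and "w.h.p." means with probability tending to one. For $\mathbf x\sim\mathcal N(0,\mathbf R)$ and $u\ge1$, each of the standard bounds
$$\|\mathbf x\|\le\sqrt{\operatorname{tr}\mathbf R}+\sqrt{u\|\mathbf R\|},\qquad |\mathbf x^*\mathbf Q\mathbf x-\operatorname{tr}\mathbf Q\mathbf R|\le Cu\|\mathbf R\|\,\|\mathbf Q\|_F\tag{1}$$
holds with probability at least $1-4e^{-u}$.

## 2. Model and assumptions

We observe $\mathbf Y=(y_{m,n})_{1\le m\le M,\,1\le n\le N}$, where
$$y_{m,n}=\sum_{k=0}^{L-1}h_{m,k}\,\epsilon_{n-k}+v_{m,n}.\tag{2}$$
The source $(\epsilon_n)_{n\in\mathbb Z}$ is i.i.d. $\mathcal N(0,1)$. The source, the filters and the noise are independent. For some $\alpha\in(0,1)$ and $c,\delta\in(0,\infty)$, we assume
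$$M\asymp N^\alpha,\qquad M/B\to c,\qquad LB/N\to\delta .$$
Thus $\delta$ is the ratio between the smoothing bandwidth $B/N$ and the coherence bandwidth $1/L$. The noise is that of [1].

**Assumption 1.** *The series $(v_{m,n})_n$ are independent, stationary and circular Gaussian. Their covariances satisfy $\sum_k(1+k^2)|r_m(k)|\le C$, and their spectral densities satisfy $s_m(\nu)\ge s_->0$.*

The filters follow the usual Rayleigh model with uncorrelated scattering.

**Assumption 2.** *The taps $h_{m,k}\sim\mathcal N(0,\gamma p_k/M)$ are independent, where $\gamma>0$ is fixed, $\sum_kp_k=1$ and $0\le p_k\le C/L$.*

The power delay profile $(p_k)$ is known, whereas the taps and the noise spectra are not. We write $h_m(\nu)=\sum_kh_{m,k}e^{-2\pi ik\nu}$ and $P(\nu)=\sum_kp_ke^{-2\pi ik\nu}$. The smallest SNR after matched filtering is
$$\gamma_*=\liminf_{N\to\infty}\ \min_\nu\ \frac\gamma M\sum_{m=1}^M\frac1{s_m(\nu)} .$$

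**Assumption 3.** *For some $\beta\ge0$ and all $\nu$,*
$$|P(\nu)|\le C(1+L|\nu|)^{-1-\beta}.\tag{3}$$
*If $\beta\le1/2$, we also require*
$$|P(\nu)|\ge C^{-1}(L|\nu|)^{-1-\beta}\quad\text{for }|\nu|\ge C/L.\tag{4}$$

The triangular profile has $\beta=1$. Any $\beta\ge0$ is obtained with $p_k\propto\binom{k+\beta}{k}f(k/L)$, where $f\ge0$ is smooth, $f(0)>0$ and $f=0$ on $[1,\infty)$. This profile rises like $k^\beta$, and $P$ is proportional to $(1-e^{-2\pi i\nu})^{-1-\beta}$ smoothed at scale $1/L$. The uniform profile violates (4) and is treated in Section 5.

We set $\bar\beta=\min\{\beta,1/2\}$ and
$$\ell=\begin{cases}+\infty&\beta=0,\\ M^{1/(2\beta)}&0<\beta<1/2,\\ M\log M&\beta=1/2,\\ M&\beta>1/2.\end{cases}\tag{5}$$

The vector $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_N)^T$ is identifiable at best up to a global phase. We therefore measure what can be learned about it by
$$q_N=N^{-2}\,\mathbb E\big\|\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^*\mid\mathbf Y]\big\|_F^2 .\tag{6}$$
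The minimum mean square error for $\boldsymbol\epsilon\boldsymbol\epsilon^*/N$ equals $1+1/N-q_N$. Every estimator $\hat{\boldsymbol\epsilon}$ of unit norm satisfies $\mathbb E|\hat{\boldsymbol\epsilon}^*\boldsymbol\epsilon|^2/N\le\sqrt{q_N}$.

## 3. Asymptotic behaviour of the posterior distribution

This section bounds the performance of all estimators, including those that know the noise spectra.

We first enlarge the observation. Let $N'=4N$, identify $\mathbb Z/N'\mathbb Z$ with $(-2N,2N]$, and let $\mathbf Y^\circ$ follow (2) on this group, with circular convolution and white noise of variance $s_-$. For $1\le n\le N$, the signal parts of $\mathbf Y^\circ$ and $\mathbf Y$ coincide. Hence $\mathbf Y$ can be generated from $\mathbf Y^\circ$ by restricting it and adding independent noises with densities $s_m-s_-$.

Let $\boldsymbol\xi$ and $\boldsymbol\xi_m$ be the unitary Fourier transforms of the source and of row $m$ of $\mathbf Y^\circ$, indexed by $\mathcal V=\{j/N':0\le j<N'\}$. The $\xi(\nu)$ are i.i.d. $\mathcal N(0,1)$. Given $\boldsymbol\xi$, the $\boldsymbol\xi_m$ are i.i.d. $\mathcal N(0,\boldsymbol\Sigma(\boldsymbol\xi))$, with
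$$\boldsymbol\Sigma(\boldsymbol\xi)_{\nu,\nu'}=s_-\mathbf 1_{\nu=\nu'}+\frac\gamma M\,\xi(\nu)P(\nu-\nu')\overline{\xi(\nu')}.$$
Let $\mathcal R$ be the $\sigma$-field generated by the moduli $|\xi(\nu)|$, and $\mathcal G$ the one generated by $\mathcal R$ and $\mathbf Y^\circ$.

Cut $\mathcal V$ into $L$ cells of consecutive frequencies, with sizes differing by at most one. Distances between cells are counted in cells along the circle. The event
$$\mathcal E=\Big\{\sum_{\nu\in\text{cell}}|\xi(\nu)|^2\le 3N'/L\ \text{ for every cell}\Big\}\in\mathcal R\tag{7}$$
has probability at least $1-Le^{-M/C}$.

**Lemma 1.** *Assume (3) with $\beta>0$, and let $\mu=(1+\bar\beta)/2$. Let $F$ be the product of $\xi(\nu_1)$ and of at most three factors $\xi(\nu_j)$ or $\overline{\xi(\nu_j)}$, whose cells are at distance at least $t$ from that of $\nu_1$, where $0\le t\le L$. Then*
$$\mathbb E\big|\mathbb E[F\mid\mathcal G]\big|^2\le C(1+t/\ell)^{-2\mu}.$$

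*Proof.* Let $t_\nu$ be the distance between the cells of $\nu$ and $\nu_1$, and define
$$a(\nu)=\mu\log\frac{\ell+t}{\ell+\min\{t,t_\nu\}} .$$
This function takes a constant value $a_i$ on cell $i$, and vanishes at the frequencies of the other factors of $F$.

Consider two cells $i,j$ at distance $d=d_{ij}\ge1$, and let $x$ be $\ell$ plus the smaller of their distances to the cell of $\nu_1$. Then
$$e^{|a_i-a_j|}-1\le(1+d/x)^\mu-1\le\min\{d/x,(d/x)^\mu\}.$$
Since $2\mu<1+2\beta$, we get
$$\sum_{i\ne j}d_{ij}^{-2-2\beta}\big(e^{|a_i-a_j|}-1\big)^2\le C\sum_{x\in\ell+\mathbb N}x^{-2}\sum_{1\le d\le x}d^{-2\beta}\le\frac CM .\tag{8}$$
Indeed, the middle expression is of order $\ell^{-2\beta}$, $\ell^{-1}\log\ell$ or $\ell^{-1}$ in the last three cases of (5).

View $a$ as a diagonal matrix and write $\boldsymbol\Sigma=\boldsymbol\Sigma(\boldsymbol\xi)$. For complex $z$ with $|z|\le1$, put
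$$\boldsymbol\Sigma_z=e^{iza}\boldsymbol\Sigma e^{-iza},\qquad \mathbf A=\boldsymbol\Sigma^{-1/2}(\boldsymbol\Sigma_z-\boldsymbol\Sigma)\boldsymbol\Sigma^{-1/2}.$$
Between cells at distance $d$, (3) gives $|P|\le Cd^{-1-\beta}$. As $N'/(ML)$ is bounded, (7) and (8) imply $\|\mathbf A\|_F^2\le C/M$ on $\mathcal E$.

Now introduce the complex likelihood ratio
$$\Lambda_z=\prod_{m=1}^M\frac{\det(\boldsymbol\Sigma_z)^{-1}\exp(-\boldsymbol\xi_m^*\boldsymbol\Sigma_z^{-1}\boldsymbol\xi_m)}{\det(\boldsymbol\Sigma)^{-1}\exp(-\boldsymbol\xi_m^*\boldsymbol\Sigma^{-1}\boldsymbol\xi_m)} .$$
We have the identity
$$(\mathbf I+\mathbf A)^{-1}+(\mathbf I+\mathbf A^*)^{-1}-\mathbf I=(\mathbf I+\mathbf A)^{-1}(\mathbf I-\mathbf A\mathbf A^*)(\mathbf I+\mathbf A^*)^{-1}.$$
Gaussian integration therefore gives, on $\mathcal E$ and for large $N$,
$$\mathbb E\big[|\Lambda_z|^2\mid\boldsymbol\xi\big]=\det(\mathbf I-\mathbf A\mathbf A^*)^{-M}\le e^{2M\|\mathbf A\|_F^2}\le C.\tag{9}$$

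Let $\hat F=\mathbb E[F\mid\mathcal G]$. For real $z$, we have $\boldsymbol\Sigma_z=\boldsymbol\Sigma(e^{iza}\boldsymbol\xi)$ and $F(\boldsymbol\xi)=e^{-iza(\nu_1)}F(e^{iza}\boldsymbol\xi)$. Moreover, $e^{iza}\boldsymbol\xi$ and $\boldsymbol\xi$ have the same law given $\mathcal R$. A change of variables yields
$$\mathbb E\big[\overline{\hat F}F\Lambda_z\mid\mathcal R\big]=e^{-iza(\nu_1)}\,\mathbb E\big[|\hat F|^2\mid\mathcal R\big].$$
The modulus $|F|$ is $\mathcal R$-measurable, and $|\hat F|\le|F|$. By (9), on $\mathcal E$ both sides are analytic in the open unit disc and continuous on its closure. The identity thus holds at $z=i$, where the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|\hat F|^2\mid\mathcal R\big]\le C|F|^2e^{-2a(\nu_1)}=C|F|^2(1+t/\ell)^{-2\mu}.$$
The contribution of $\mathcal E^c$ is smaller than any power of $1/N$. ∎

Blind deconvolution usually tolerates an unknown delay, and the next result allows for one.

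**Theorem 1.** *Let Assumptions 1 and 2 hold, together with (3) for some $\beta>0$. For all values of $\gamma,c,\delta$,*
$$q_N\le C\,\ell/L .$$
*Moreover, every estimator $\hat{\boldsymbol\epsilon}(\mathbf Y)$ of unit norm satisfies*
$$\frac1N\,\mathbb E\max_{|d|\le N}\Big|\sum_{n=1}^N\overline{\hat\epsilon_n}\,\epsilon_{n-d}\Big|^2\le C(\ell/L)^{1/6}.$$

*Proof.* We may assume $\ell\le L$. Since $2\mu>1$, the average of $(1+t/\ell)^{-2\mu}$ over pairs of frequencies, with $t$ the distance between their cells, is at most $C\ell/L$. Jensen's inequality, Parseval's identity and Lemma 1 give
$$N^2q_N\le\sum_{\nu,\nu'}\mathbb E\big|\mathbb E[\xi(\nu)\overline{\xi(\nu')}\mid\mathcal G]\big|^2\le CN^2\ell/L .$$

For the second claim, let $x$ be the unitary Fourier transform of $\hat{\boldsymbol\epsilon}$ padded with zeros. The sum to be bounded is $S_d(x)=\sum_\nu\overline{x(\nu)}\xi(\nu)e^{-2\pi i\nu d}$. For $\Theta\ge1$, write $x=x'+x''$, where $x'$ keeps the entries with $|x(\nu)|^2\le\Theta/N'$.

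The vector $x''$ has at most $N'/\Theta$ nonzero entries. Hence
$$\mathbb E\max_d|S_d(x'')|^2\le(N'/\Theta)^{1/2}\,\mathbb E\Big(\sum_\nu|\xi(\nu)|^4\Big)^{1/2}\le CN\Theta^{-1/2}.$$
For $x'$, summing over all $d$ modulo $N'$ gives
$$\sum_d|S_d(x')|^4=N'\!\!\sum_{\nu_1-\nu_2+\nu_3-\nu_4=0}\!\!\overline{x'(\nu_1)}x'(\nu_2)\overline{x'(\nu_3)}x'(\nu_4)\ \xi(\nu_1)\overline{\xi(\nu_2)}\xi(\nu_3)\overline{\xi(\nu_4)} .$$
In expectation, each monomial in $\xi$ may be replaced by its conditional mean given $\mathcal G$. Each pair $(\nu_1,\nu_j)$, $j\ge2$, is uniformly distributed over the $N'^3$ quadruples. By Lemma 1, the expected squared moduli of these conditional means thus sum to at most $CN^3\ell/L$. The squared moduli of the coefficients sum to at most $\Theta/N'$.

By Cauchy–Schwarz, $\mathbb E\max_d|S_d(x')|^4\le CN^2(\Theta\ell/L)^{1/2}$. Choosing $\Theta=(L/\ell)^{1/3}$ concludes the proof. ∎

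## 4. Asymptotic behaviour of the band estimates

We now construct an estimator. For a small $\tau>0$, the first $M_1=\lfloor(1-\tau)M\rfloor$ sensors estimate the source in each band, and the others match the phases.

### 4.1. Estimation within a band

Let $J=\lfloor N/B\rfloor\asymp L$. For $1\le b\le J$, put $\nu_b=(b-1)B/N$ and $I_b=[\nu_b,\nu_b+(B-1)/N]$. Let $\mathbf U_b$ be the $N\times B$ matrix with columns $\mathbf f_\nu=N^{-1/2}(e^{2\pi in\nu})_{1\le n\le N}$, for $\nu\in I_b\cap N^{-1}\mathbb Z$.

Denote by $\mathbf y^m\in\mathbb C^N$ the record of sensor $m$. Let $\mathbf X_b$ have columns $\mathbf U_b^*\mathbf y^m/\|\mathbf U_b^*\mathbf y^m\|$ for $m\le M_1$, so that $\mathbf X_b^*\mathbf X_b$ is the transposed SCM of band $b$. With $\mathbf x_b$ a leading unit left singular vector of $\mathbf X_b$, we set $\mathbf g_b=\mathbf U_b\mathbf x_b$. The vectors $\mathbf g_b$ are orthonormal.

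**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\gamma_*>\sqrt c$, and put*
$$\kappa=\frac{\gamma_*^2-c}{\gamma_*(\gamma_*+1)} .$$
*For each $\eta>0$, there are $\tau,w>0$ and $\delta_0\in(0,1/30)$ such that, if $\delta<\delta_0$, then w.h.p.*
$$\min_b|\mathbf g_b^*\boldsymbol\epsilon|\ge w\sqrt B,\qquad \frac1J\sum_b\frac{|\mathbf g_b^*\boldsymbol\epsilon|}{\sqrt B}\ge\sqrt\kappa-\eta .$$

*Proof.* We first approximate $\mathbf X_b$ by a rank one spiked matrix. All estimates up to (10) hold w.h.p., uniformly in $b,m,k$, by Gaussian concentration and a union bound.

The noise is handled as in [1, Theorem 1]. Its Toeplitz covariance differs from the circulant matrix with eigenvalues $s_m(j/N)$ by a matrix whose entries have total modulus at most $\sum_k|k\,r_m(k)|$. The covariance $\boldsymbol\Gamma_m$ of $\mathbf U_b^*\mathbf v^m$ is therefore $s_m(\nu_b)\mathbf I+O(B/N)$ in spectral norm.

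Write $\mathbf U_b^*\mathbf v^m=\boldsymbol\Gamma_m^{1/2}\mathbf z_m$. The matrix $\mathbf Z_b=(\mathbf z_m)_{m\le M_1}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the signal. Replacing each $\boldsymbol\Gamma_m^{1/2}$ by $s_m(\nu_b)^{1/2}\mathbf I$ produces an error matrix with independent Gaussian columns of covariance $o(1)$ in norm. Its spectral norm is $o(\sqrt B)$, by the usual net argument.

For the signal, let $\boldsymbol\epsilon^{(k)}=(\epsilon_{n-k})_{1\le n\le N}$ and $\boldsymbol\epsilon_b=\mathbf U_b^*\boldsymbol\epsilon$. The variable $\mathbf f_\nu^*\boldsymbol\epsilon^{(k)}-e^{-2\pi ik\nu}\mathbf f_\nu^*\boldsymbol\epsilon$ has variance $2k/N=O(1/B)$, and $\|\boldsymbol\epsilon_b\|^2=B(1+o(1))$. Thus
$$\|\mathbf U_b^*\boldsymbol\epsilon^{(k)}-e^{-2\pi ik\nu_b}\boldsymbol\epsilon_b\|\le(2\pi\delta+o(1))\sqrt B .$$
Apply (1) conditionally on the source. The matrix formed by the signal parts of the $\mathbf U_b^*\mathbf y^m$ is then within $(2\pi\delta\sqrt\gamma+o(1))\sqrt B$ of $(h_m(\nu_b)\boldsymbol\epsilon_b)_m$ in Frobenius norm, and each of its columns has norm $o(\sqrt B)$.

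It follows that $\|\mathbf U_b^*\mathbf y^m\|^2=Bs_m(\nu_b)(1+o(1))$. With $\mathbf k_b=(h_m(\nu_b)/s_m(\nu_b)^{1/2})_{m\le M_1}$ and $C_1=2\pi\sqrt{\gamma/s_-}$, we obtain
$$\|\mathbf X_b-\mathbf X_b^0\|\le C_1\delta+o(1),\qquad \mathbf X_b^0=B^{-1/2}(\boldsymbol\epsilon_b\mathbf k_b^T+\mathbf Z_b).\tag{10}$$

The spike $\theta_b=\|\boldsymbol\epsilon_b\|\|\mathbf k_b\|/\sqrt B$ satisfies $\gamma_1-o(1)\le\theta_b^2\le C$ for all $b$ w.h.p., where $\gamma_1=\gamma_*-\tau\gamma/s_-$. Take $\tau$ so small that $\gamma_1>\sqrt c$ and that replacing $\gamma_*$ by $\gamma_1$ lowers $\sqrt\kappa$ by at most $\eta/2$. Put $c_1=(1-\tau)c$.

We use the following result [15, Section 3.1]. For a matrix of the form $\mathbf X_b^0$ with spike $\theta>c_1^{1/4}$, the largest singular value converges to
$$\theta^{-1}\sqrt{(1+\theta^2)(c_1+\theta^2)}>1+\sqrt{c_1}=\lim\|\mathbf Z_b\|/\sqrt B.$$
The squared overlap of the leading left singular vector with $\boldsymbol\epsilon_b/\|\boldsymbol\epsilon_b\|$ converges to $(\theta^4-c_1)/(\theta^2(1+\theta^2))$. The case $c_1>1$ follows by transposition. By continuity in $\theta$, these convergences in probability are uniform on compact subsets of $(c_1^{1/4},\infty)$.

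Singular values are Lipschitz functions of $\mathbf Z_b$. Gaussian concentration thus gives $\Delta>0$, independent of $\delta$, such that w.h.p., for all $b$,
$$\sigma_1(\mathbf X_b^0)\ge\|\mathbf Z_b\|/\sqrt B+\Delta\ge\sigma_2(\mathbf X_b^0)+\Delta .$$
Since $\sigma_1(\mathbf X_b)=\|\mathbf x_b^*\mathbf X_b\|$, (10) implies
$$\theta_b|\mathbf x_b^*\boldsymbol\epsilon_b|/\|\boldsymbol\epsilon_b\|\ge\Delta-2C_1\delta-o(1).$$
As $\mathbf g_b^*\boldsymbol\epsilon=\mathbf x_b^*\boldsymbol\epsilon_b$, this proves the first claim for small $\delta$.

By Wedin's theorem, $\mathbf x_b$ is within $O(C_1\delta/\Delta)+o(1)$ of a leading left singular vector of $\mathbf X_b^0$. The expected proportion of bands whose overlap deviates from its limit by a fixed amount tends to zero. This limit increases with $\theta$ and decreases with $c_1$, which gives the second claim for small $\delta$. ∎

This result puts no restriction on $\alpha$. We assume its hypotheses in the rest of Section 4.

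### 4.2. Comparison of two bands

Call a pair $b\ne b'$ *admissible* if, for $(\nu,\nu')\in I_b\times I_{b'}$ and all $j\ge1$,
$$|P(\nu-\nu')|\ge C^{-1}|b-b'|^{-1-\beta},\qquad |P^{(j)}(\nu-\nu')|\le C_jL^j|P(\nu-\nu')| .\tag{11}$$
Adjacent bands are always admissible, because there $|P-1|\le4\pi\delta+o(1)\le1/2$ and $|P^{(j)}|\le(2\pi L)^j$.

Under Assumption 3 with $\beta\le1/2$, any two distinct multiples of a large enough constant $D_0$ are also admissible. The first bound in (11) follows from (4). For the second, take a smooth compactly supported function $f$ equal to one on $[0,1]$. Then $P=P*K$ with $K(\nu)=\sum_kf(k/L)e^{-2\pi ik\nu}$, and $|K^{(j)}(\nu)|\le C_jL^{j+1}(1+L|\nu|)^{-4}$. So (3) gives $|P^{(j)}(\nu)|\le C_jL^j(1+L|\nu|)^{-1-\beta}$, and (4) concludes.

We call the multiples of $D_0$ *reference bands*, and we set $D_0=1$ when $\beta>1/2$.

Let $N_0=\lceil N/\sqrt B\rceil$, let $\Pi$ be the restriction to times $N_0<n\le N-N_0$, and put $\tilde{\mathbf g}_b=\Pi\mathbf g_b$. Choose smooth periodic functions $0\le\psi_b\le1$, supported in $I_b$ and equal to one at distance at least $B^{3/4}/N$ from its ends, with $|\psi_b^{(j)}|\le C_j(NB^{-3/4})^j$. For an admissible pair, expand
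$$\Phi(\nu,\nu')=\frac{\psi_b(\nu)\psi_{b'}(\nu')}{P(\nu-\nu')}=\sum_{k,l\in\mathbb Z}\Phi_{kl}\,e^{2\pi i(k\nu-l\nu')}.$$
For a nonempty group $G$ of sensors $m>M_1$, define
$$T^G_{bb'}=\frac M{\gamma|G|}\sum_{m\in G}\ \sum_{|k|,|l|\le N_0}\Phi_{kl}\,z_{m,b}(k)\,\overline{z_{m,b'}(l)},\qquad z_{m,b}(k)=\sum_n\overline{\tilde g_{b,n}}\,y_{m,n+k}.$$
Only observed samples are involved. The value of $\gamma$ will not be needed, since we only use arguments of linear combinations of these statistics.

Let $\mathcal F$ be generated by the whole source and the records of the first $M_1$ sensors. Given $\mathcal F$, the other records are independent and Gaussian.

**Lemma 2.** *There are $\mathcal F$-measurable variables $W_b$ and an event $\Omega\in\mathcal F$, of probability tending to one, on which the following hold.*

*(i) Uniformly in $b$, $|W_b-\mathbf g_b^*\boldsymbol\epsilon|=o(\sqrt B)$ and $w\sqrt B/2\le|W_b|\le2\sqrt B$.*

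*(ii) Let $(t_{bb'})$ be supported on admissible pairs, and depend only on $\mathcal F$ and on sensors outside $G$. Conditionally on these, for $u\ge1$, with probability at least $1-4e^{-u}$,*
$$\Big|\sum t_{bb'}\big(T^G_{bb'}-W_b\overline{W_{b'}}\big)\Big|\le\frac{CuB}{\sqrt{|G|}}\Big(\sum|t_{bb'}|^2|b-b'|^{2+2\beta}\Big)^{1/2}.\tag{12}$$

*Proof.* Write $\psi_b(\nu)=\sum_k\psi_{b,k}e^{2\pi ik\nu}$, and define
$$\omega_b(k)=\sum_n\overline{\tilde g_{b,n}}\,\epsilon_{n+k},\qquad W_b=\sum_k\psi_{b,k}\,\omega_b(k).$$

*Part (i).* Let $\Psi_b$ be the filter on $\ell^2(\mathbb Z)$ with frequency response $\psi_b$. Then $W_b-\mathbf g_b^*\boldsymbol\epsilon=\mathbf x_b^*(\Psi_b\Pi\mathbf U_b-\mathbf U_b)^*\epsilon$, where $\epsilon$ is the whole source.

We have $\|\Pi\mathbf f_\nu-\mathbf f_\nu\|^2=2N_0/N$. By the decay of the Fejér kernel, $\|\Psi_b\mathbf f_\nu-\mathbf f_\nu\|^2=O(B^{-3/4})$ for all but $O(B^{3/4})$ columns of $\mathbf U_b$. The deterministic operator $\Psi_b\Pi\mathbf U_b-\mathbf U_b$ thus has squared Frobenius norm $o(B)$, and spectral norm at most 2. Part (i) follows from (1) and Theorem 2.

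*Truncation.* We include in $\Omega$ the event that $|\epsilon_n|\le N+|n|$ for all $n$. By (11), the derivatives of order $j$ of $\Phi$ are bounded by $C_jN^2(NB^{-3/4})^j$. Since $N_0B^{3/4}/N\ge B^{1/4}$ is at least a positive power of $N$, integration by parts gives, for every $A$,
$$\sum_{\max(|k|,|l|)>N_0}|\Phi_{kl}|\,(N+|k|+|l|)^2=O(N^{-A}).$$
Extending the sum to all $k,l$ therefore changes the conditional mean of $T^G_{bb'}$, and the Frobenius norm of its quadratic form, by less than any power of $1/N$. These errors are absorbed in the right side of (12).

*Mean.* Let $\tilde g_b(\nu)=\sum_n\tilde g_{b,n}e^{-2\pi in\nu}$. Then
$$\mathbb E\big[z_{m,b}(k)\overline{z_{m,b'}(l)}\mid\mathcal F\big]=\frac\gamma M\sum_jp_j\,\omega_b(k-j)\overline{\omega_{b'}(l-j)}+\int_0^1\overline{\tilde g_b}\,\tilde g_{b'}\,s_m\,e^{2\pi i(k-l)\nu}d\nu .$$
Multiply by $\Phi_{kl}$ and sum over all $k,l$. The noise term vanishes because $\Phi(\nu,\nu)=0$.

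In the signal term, the coefficient of $\omega_b(k)\overline{\omega_{b'}(l)}$ is $\frac\gamma M\sum_jp_j\Phi_{k+j,l+j}$. This sum is a Fourier coefficient of $\Phi(\nu,\nu')P(\nu-\nu')=\psi_b(\nu)\psi_{b'}(\nu')$, namely $\psi_{b,k}\overline{\psi_{b',l}}$. The untruncated statistic therefore has conditional mean exactly $W_b\overline{W_{b'}}$.

*Fluctuations.* In the Fourier domain, the untruncated quadratic form of a pair has kernel $\Phi(\nu,\nu')\overline{\tilde g_b(\nu)}\tilde g_{b'}(\nu')$. Its $L^2$ norm is at most $C|b-b'|^{1+\beta}$, and distinct pairs have disjoint supports. The combination with coefficients $t_{bb'}$ thus has squared Frobenius norm at most $C\sum|t_{bb'}|^2|b-b'|^{2+2\beta}$.

Inequality (12) follows from (1), applied to the stacked records of $G$, once their conditional covariances are bounded. These equal $\frac\gamma M\mathbf E\operatorname{diag}(p_k)\mathbf E^*$ plus the noise covariance, where $\mathbf E=(\epsilon_{n-k})$ is $N\times L$. It suffices to prove $\|\mathbf E\|^2\le CN$.

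Include the event (7) in $\Omega$. For a unit vector $\mathbf x\in\mathbb C^L$, let $x(\nu)=\sum_kx_ke^{-2\pi ik\nu}$. The circular embedding of Section 3 gives
$$\|\mathbf E\mathbf x\|^2\le\frac{3N'}L\sum_{\text{cells}}\max_{\nu\in\text{cell}}|x(\nu)|^2\le\frac{CN}L\int_0^1\big(L|x|^2+|x|\,|x'|\big)d\nu\le CN .\qquad∎$$

### 4.3. Phase synchronization

Let $\phi_b=\arg W_b$. The next result shows that a number of bands of order $\ell$ can be synchronized.

**Theorem 3.** *Let Assumption 3 hold as well. For any set $\mathcal Z$ of $R$ consecutive bands with $D_0\le R\le\ell$, one can compute angles $(\hat\phi_b)_{b\in\mathcal Z}$ in polynomial time such that, on $\Omega$ and for some unobserved common angle $\phi$,*
$$\max_{b\in\mathcal Z}\ \mathbb E\big[\,|\phi_b-\hat\phi_b-\phi|\ \big|\ \mathcal F\big]\le C(R/\ell)^{\bar\beta}+o(1).$$
*The first term is absent if $\beta=0$, and the $o(1)$ is deterministic and uniform in $\mathcal Z$.*

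*Proof.* All probabilities are conditional on $\mathcal F$. Apply (12) with $u=10\log N$ and all the remaining sensors. With probability $1-o(1)$, every difference $\phi_{b+1}-\phi_b$ is then estimated within $CM^{-1/2}\log N$. Each band of $\mathcal Z$ is at most $D_0$ steps from a reference band of $\mathcal Z$, so it is enough to treat the latter. We relabel them $1,\dots,R'$, where $R'\le R$.

*Case $\beta<1/2$.* Here we merge larger and larger groups of bands. Split $\{1,\dots,R'\}$ recursively into two intervals whose sizes differ by at most one. There are at most $2^i$ nodes at depth $i$, and their children have sizes of order $R_i=R'2^{-i}$. Assign to the depths disjoint sensor groups $G_i$ with $|G_i|\ge M/(C(i+1)^2)$.

The tree is processed from the leaves, where $\hat\phi_b=0$. For a processed node $S$, put
$$W_S=\sum_{b\in S}e^{-i\hat\phi_b}W_b,\qquad \Delta_S=\max_{b\in S}|\phi_b-\hat\phi_b-\arg W_S| .$$
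If $\Delta_S\le1$, then $|W_S|\ge|S|w\sqrt B/4$. At a node of depth $i$ with children $S,S'$, we compute
$$T=\sum_{b\in S,\,b'\in S'}e^{-i\hat\phi_b+i\hat\phi_{b'}}\,T^{G_i}_{bb'}$$
and add $\arg T$ to the angles of $S$. The coefficients only depend on sensor groups of greater depth. By (12), except with probability $4e^{-u-i}$,
$$|T-W_S\overline{W_{S'}}|\le Cu(i+1)^2BM^{-1/2}R_i^{2+\beta}.$$

Suppose that $\Delta_S,\Delta_{S'}\le1$. After the update, the arguments of $W_S$ and $W_{S'}$ differ by at most $\eta_i=Cu(i+1)^2R_i^\beta/\sqrt M$. If $\eta_i\le1$, the argument of their sum lies between them, so that
$$\Delta_{S\cup S'}\le\max\{\Delta_S,\Delta_{S'}\}+\eta_i .$$
We have $\sum_i\eta_i\le Cu\vartheta$, with $\vartheta=R^\beta/\sqrt M=(R/\ell)^\beta$ if $\beta>0$, and $\vartheta=(\log N)^3/\sqrt M$ if $\beta=0$. The failure probabilities sum to at most $\sum_i2^i\cdot4e^{-u-i}\le Ce^{-u}$.

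By induction, whenever $Cu\vartheta\le1$, the root satisfies $\Delta\le Cu\vartheta$ with probability at least $1-Ce^{-u}$. Since $\Delta\le\pi$, integrating in $u$ proves the claim.

*Case $\beta\ge1/2$.* Here we add up phase differences along the frequency axis, averaging over steps of length $d\le D$. Take $D=1$ if $\beta>1/2$, and $D=\lfloor M^{1/20}\rfloor$ if $\beta=1/2$. With $H=\sum_{d\le D}1/d$, we have $MH\asymp\ell$.

Split the remaining sensors into two groups of comparable sizes. For the pair $(j+d,j)$, write the two statistics as
$$T'=W_{j+d}\overline{W_j}(1+\zeta'),\qquad T''=W_{j+d}\overline{W_j}(1+\zeta'').$$
By (12), with probability $1-o(1)$, all the $\zeta',\zeta''$ are bounded by $\varepsilon_N=CD^{3/2}M^{-1/2}\log N$. The complementary event contributes $o(1)$ to the expected error.

A jackknife removes the quadratic bias of the argument. With $T=(T'+T'')/2$, let
$$\chi_{j,d}=\arg T+\tfrac12\arg(T/T')+\tfrac12\arg(T/T''),$$
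using principal values. Expanding the logarithm gives $\chi_{j,d}=\phi_{j+d}-\phi_j+\varrho_{j,d}$ modulo $2\pi$, where
$$\varrho_{j,d}=\tfrac12\operatorname{Im}\big[\zeta'+(1-\zeta')\zeta''\big]+O(\varepsilon_N^3).\tag{13}$$

Let $\bar\chi_{j,d}$ be the principal value of $\chi_{j,d}-\sum_{k=j}^{j+d-1}\chi_{k,1}$. Since $D\varepsilon_N\to0$, it equals $\varrho_{j,d}-\sum_{k=j}^{j+d-1}\varrho_{k,1}$. Define
$$\hat\phi_b=\sum_{j<b}\chi_{j,1}+\sum_{d\le D}\frac1{Hd^2}\sum_{j\le b-d}\bar\chi_{j,d}.$$
For $D\le k\le b-D$, the term $\varrho_{k,1}$ appears in exactly $d$ of the $\bar\chi_{j,d}$, so its total coefficient is $1-\sum_d1/(Hd)=0$. For the other $k$, this coefficient lies in $[0,1]$. Hence, modulo $2\pi$,
$$\hat\phi_b-(\phi_b-\phi_1)=\sum_{d\le D}\frac1{Hd^2}\sum_{j\le b-d}\varrho_{j,d}+O(D\varepsilon_N).$$

The remainders in (13) contribute $O(\ell\varepsilon_N^3)=o(1)$. We apply (12) to the terms $\zeta'$. We then apply it to the terms $(1-\zeta')\zeta''$, conditionally on the first group and on the event that all $|\zeta'|\le1$. Each of the two sums has expected modulus at most
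$$C\Big(\frac RM\sum_{d\le D}\frac{d^3}{H^2d^4}\Big)^{1/2}=C\Big(\frac R{MH}\Big)^{1/2}\le C(R/\ell)^{1/2}.\qquad∎$$

## 5. Application to blind deconvolution

Sections 3 and 4 produce the same length $\ell$. Combining them gives our main result.

**Theorem 4.** *Let Assumptions 1, 2 and 3 hold, and let $\gamma_*>\sqrt c$. For each $\eta>0$, there is $\delta_0>0$ such that the following hold for $\delta<\delta_0$.*

*(i) The optimal correlation satisfies*
$$q_N\asymp\min\{1,\ \ell/L\}.$$

*(ii) Estimators of unit norm with $\liminf\mathbb E|\hat{\boldsymbol\epsilon}^*\boldsymbol\epsilon|^2/N>0$ exist if and only if*
$$\alpha\ge\alpha_c=\min\Big\{\frac{2\beta}{1+2\beta},\ \frac12\Big\}.$$

*(iii) If $L/\ell\to0$, in particular if $\alpha>\alpha_c$, a polynomial time estimator of unit norm, which does not use the noise spectra, satisfies*
$$\frac{|\hat{\boldsymbol\epsilon}^*\boldsymbol\epsilon|}{\sqrt N}=\max_{\varphi_1,\dots,\varphi_J}\frac1{\sqrt{NJ}}\Big|\sum_be^{-i\varphi_b}\mathbf g_b^*\boldsymbol\epsilon\Big|-o_{\mathbb P}(1)\ \ge\ \sqrt\kappa-\eta-o_{\mathbb P}(1).$$

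*Proof.* For a set $\mathcal Z$ as in Theorem 3, define the unit vector $\hat{\boldsymbol\epsilon}_{\mathcal Z}=R^{-1/2}\sum_{b\in\mathcal Z}e^{i\hat\phi_b}\mathbf g_b$. On $\Omega$, Lemma 2(i) gives
$$\frac{|\hat{\boldsymbol\epsilon}_{\mathcal Z}^*\boldsymbol\epsilon|}{\sqrt{RB}}\ge\frac1R\sum_{b\in\mathcal Z}\frac{|W_b|}{\sqrt B}-\frac2R\sum_{b\in\mathcal Z}|\phi_b-\hat\phi_b-\phi|-o(1).\tag{14}$$

If $L/\ell\to0$, take all $J$ bands. The second term of (14) tends to zero in probability, and the maximum in (iii) equals $(NJ)^{-1/2}\sum_b|\mathbf g_b^*\boldsymbol\epsilon|$. Since $JB/N\to1$, Theorem 2 gives (iii).

In general, take $R=\min\{J,\lfloor\varepsilon\ell\rfloor\}$ for a small constant $\varepsilon>0$, with $R=J$ if $\beta=0$. Theorem 3 and (14) give
$$\mathbb E|\hat{\boldsymbol\epsilon}_{\mathcal Z}^*\boldsymbol\epsilon|^2\ge RB/C.\tag{15}$$
Choose $\lfloor J/R\rfloor$ disjoint sets $\mathcal Z$, and let $\mathbf Q=\sum_{\mathcal Z}\hat{\boldsymbol\epsilon}_{\mathcal Z}\hat{\boldsymbol\epsilon}_{\mathcal Z}^*$. The vectors $\hat{\boldsymbol\epsilon}_{\mathcal Z}$ are orthonormal, so $\|\mathbf Q\|_F^2\le J/R$. By Cauchy–Schwarz,
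$$N/C\le\mathbb E[\boldsymbol\epsilon^*\mathbf Q\boldsymbol\epsilon]=\mathbb E\operatorname{tr}\big(\mathbf Q\,\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^*\mid\mathbf Y]\big)\le N\sqrt{q_NJ/R}.$$
This is the lower bound in (i). The upper bound follows from Theorem 1 and $q_N\le1+1/N$.

Finally, $L\asymp N^{1-\alpha}$. If $\alpha<\alpha_c$, then $\ell/L\to0$ and Theorem 1 applies. If $\alpha\ge\alpha_c$, then $R\asymp J$ and (15) provides the estimator. This proves (ii). ∎

We close with three observations.

First, the construction with $D=D_0=1$ only uses adjacent bands, which are admissible without Assumption 3. Conclusion (iii) therefore holds for every profile satisfying Assumption 2 when $\alpha>1/2$. By Theorem 1, the exponent $1/2$ cannot be lowered over this class.

Second, the uniform profile $p_k=1/L$ behaves like the case $\beta=0$. It satisfies (3) with $\beta=0$, since $|P(\nu)|=|\sin\pi L\nu|/(L|\sin\pi\nu|)$. Take two families of reference bands, nearest to the frequencies $j/L$ and $(j+\frac12)/L$ respectively. A pair with one band in each family has $|\sin\pi L(\nu-\nu')|\ge1/2$, and is thus admissible.

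Run the tree on the indices $j$, keeping one sum $W_S$ per family. To align two children in one family, compare both with the same child in the other family, and take the ratio of the two statistics. This at most doubles $\eta_i$, so Theorems 3 and 4 hold with $\ell=\infty$.

Third, Theorem 1 needs no condition on $\gamma$, $c$ or $\delta$, so no constant gain in SNR removes the obstruction. Its bound on $q_N$ extends to $\sum_k\boldsymbol\epsilon_k\boldsymbol\epsilon_k^*$ for any fixed number of independent sources $\boldsymbol\epsilon_k$ with independent filters: reveal all sources and filters but one, and use the triangle inequality. The positive results are proved for one source and a known profile. We do not claim that their conditions $\gamma_*>\sqrt c$ and $\delta<\delta_0$ are necessary, nor that the constant $\kappa$ is optimal.
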